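# Uniformly Consistent Bootstraps for DEA Estimators of Smooth Frontiers Exist If and Only If the DEA Rate Can Be Improved

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the models in which the distribution of the variable-returns-to-scale data envelopment analysis (DEA) estimator can be estimated. A model is any family of convex technologies, with $p$ inputs and $q$ outputs, that obeys common local bounds. The frontier must have a bounded Lipschitz gradient, and near the frontier the density must be equicontinuous, bounded, and bounded away from zero. We prove that some bootstrap is consistent, uniformly over the model and locally uniformly along the frontier, if and only if the frontier can be estimated in the same uniform sense at a rate faster than the DEA rate $n^{-2/(p+q+1)}$. This holds for all $p,q\ge1$, and covers every resampling scheme and every rule for choosing smoothing parameters. The proof converts one consistent critical value into a better estimator by resampling conditionally on the efficient firms.

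Two further results concern twice continuously differentiable frontiers with nonsingular Hessian. Wherever the usual limit law holds and a bootstrap is consistent, its interval can be replaced by one that is shorter by any prescribed factor, with no loss of pointwise asymptotic coverage. If a bootstrap is consistent at even one such frontier, the worst-case coverage of its equal-tailed interval over smooth frontiers of bounded curvature tends to zero.

## 1 Introduction

DEA estimators, which go back to Farrell (1957) and Charnes et al. (1978), measure the efficiency of a firm against the smallest convex, freely disposable set containing the data. Their statistical justification has two parts. First, they converge at the rate $n^{-2/(p+q+1)}$, which cannot be improved over broad classes of convex frontiers (Korostelev et al., 1995; Kneip et al., 1998). Second, their sampling distribution can be approximated. Gijbels et al. (1999) and Kneip et al. (2008) found the limit law, Simar and Wilson (1998) introduced a smooth bootstrap, and Kneip et al. (2008) proved consistency of subsampling and of a double-smooth bootstrap. Kneip et al. (2009) gave a much faster consistent algorithm, and proposed tuning it by an iterated bootstrap. Simar and Wilson (2011) studied the choice of the subsample size.

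These consistency theorems hold one data-generating process (DGP) at a time. They do not say over which models a bootstrap can be trusted, or how much a good choice of smoothing parameters can achieve. The algorithm of Kneip et al. (2009) suggests a difficulty. It shrinks a wide piece of the estimated frontier onto a narrow piece, relying on the two having the same curvature. If the wide piece reveals the shape of the narrow one, it should also help to locate it, and DEA is then wasting information. One might hope that some other algorithm avoids this, since knowing the distribution of an error seems much less than being able to remove the error.

We show that no algorithm avoids it. Within the bounds of Section 2, **a model admits a uniformly consistent bootstrap exactly when it admits an estimator with error $o_p(n^{-2/(p+q+1)})$** (Theorem 4.1). The two parts of the justification of DEA therefore never hold uniformly on the same model. The model is otherwise arbitrary: it need not be a smoothness class or contain any particular perturbations, and no limit law need exist. We also show that, at curved frontiers, consistent bootstrap intervals are longer than necessary by an arbitrary factor (Theorem 5.1), and that their worst-case coverage tends to zero (Theorem 5.2).

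The closest earlier work concerns other estimators. Pfanzagl (1999, 2000) showed that uniform convergence to limit laws is incompatible with optimal rates slower than $n^{-1/2}$ in many non-parametric problems. Kosorok (2008) noted that the conditions used for certain inferences with the Grenander estimator permit a faster estimator. Brown et al. (1997) studied pointwise superefficiency, and Banerjee et al. (2019) obtained it by averaging cube-root estimators over $k$ blocks of the data.

Block averaging, with the centering supplied by a bootstrap, would multiply the squared error of DEA by a factor of order $k^{(3-p-q)/(p+q+1)}$. This would give one direction of our equivalence when $p+q\ge4$, but it gives nothing when $p+q\le3$. We instead condition on the efficient firms and obtain $k^{(1-p-q)/(p+q+1)}$, which is smaller in every dimension and always tends to zero. Conditioning on a hull was used to estimate volumes and integrals by Baldin and Reiß (2016), Reiß and Selk (2017), and Last and Molchanov (2022). Here it is applied to the distribution of the value of a linear program, through a variance inequality (Lemma 4.1).

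Section 2 states the assumptions, and Section 3 describes the estimator near one frontier point. Section 4 gives two algorithms and proves the equivalence. Section 5 treats length and coverage of intervals, and Section 6 concludes.

## 2 Non-parametric DEA Estimators

Let $\Psi\subset\mathbb R_+^p\times\mathbb R_+^q$ be the set of attainable input-output pairs. The input efficiency of a fixed point $(x_0,y_0)$ is $\theta(x_0,y_0)=\inf\{\theta\mid(\theta x_0,y_0)\in\Psi\}$. Throughout,

$$d=p+q-1,\qquad D=p+q+1,\qquad r_n=n^{-2/D}.$$

We use the coordinates of Jeong and Simar (2006) and Kneip et al. (2009). Put $u=x'x_0/\|x_0\|$, and let $z\in\mathbb R^d$ collect $y-y_0$ and the coordinates of $x$ orthogonal to $x_0$. In these coordinates, let $\mathcal C$ denote the cone $\mathbb R_+^p\times\mathbb R_-^q$ of disposal directions, and let $K=\Psi+\mathcal C$. The cone is polyhedral, has nonempty interior, contains no line, and contains the upward direction $(0,1)$. For a finite set $\omega$, define

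$$H(\omega)=\operatorname{conv}(\omega)+\mathcal C,\qquad T_z(\omega)=\inf\{u\mid(z,u)\in H(\omega)\},$$

with $\inf\varnothing=\infty$. The extreme points of $H(\omega)$ are called the *efficient firms* of $\omega$.

The frontier is $g(z)=\inf\{u\mid(z,u)\in K\}$. Its DEA estimator from a sample $\mathcal X_n=\{(Z_i,U_i)\}_{i=1}^n$ is $\widehat g_n(z)=T_z(\mathcal X_n)$. The efficiency $\theta(x_0,y_0)$ and its DEA estimate are $g(0)/\|x_0\|$ and $\widehat g_n(0)/\|x_0\|$. Other values of $z$ correspond to distances measured in the direction $x_0$ from other points.

Fix an open ball $\mathcal O\subset\mathbb R^d$ centered at $0$, constants $L\ge1$ and $\eta>0$, and a modulus of continuity $w$.

**Assumption 2.1.** *The set $K$ is closed and convex. The observations are independent, with a common distribution $P$ whose Lebesgue density $f$ vanishes outside $K$.*

**Assumption 2.2.** *On $\mathcal O$, the function $g$ is differentiable, $\|\nabla g\|\le L$, and $\nabla g$ is $L$-Lipschitz.*

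**Assumption 2.3.** *On $\{z\in\mathcal O,\ g(z)\le u\le g(z)+\eta\}$, we have $1/L\le f\le L$, and $f$ has modulus of continuity $w$.*

A *model* $\mathcal P$ is any set of DGPs satisfying these assumptions with the same $\mathcal O,L,\eta,w$. Strict convexity is not required. A DGP with a twice continuously differentiable frontier and a continuous positive density near $(0,g(0))$, as in Kneip et al. (2009), satisfies them for suitable constants.

Suppressing dependence on $P$ and $z$, write

$$G_n(t)=\Pr\big(\widehat g_n(z)-g(z)\le tr_n\big),\qquad Q_n(\beta)=\inf\{t\mid G_n(t)\ge\beta\}.$$

A *bootstrap* is any distribution function $\widehat G_n$ computed from the data and $z$. It may be designed for the model, and it need not involve resampling. All statistics may be randomized, and are jointly measurable in their arguments. Distribution functions may put mass at $+\infty$. We compare them by the Lévy distance

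$$d_L(F,G)=\inf\{\varepsilon>0\mid G(t-\varepsilon)-\varepsilon\le F(t)\le G(t+\varepsilon)+\varepsilon\ \text{ for all }t\}.$$

A bootstrap is *consistent* if $d_L(\widehat G_n,G_n)\to0$ in probability. Consistency in the supremum norm implies this. A bootstrap for the ratio $\widehat\theta/\theta-1$ becomes one for the difference after multiplication by $\widehat g_n(0)$.

We say that $\zeta_n(z)\to0$ *uniformly* if, for every $\varepsilon>0$ and every compact $\mathcal O'\subset\mathcal O$,

$$\sup_{P\in\mathcal P}\ \sup_{z\in\mathcal O'}\ \Pr(|\zeta_n(z)|>\varepsilon)\to0.$$

## 3 A Local Description of the Estimator

In Sections 3 and 4, the point $z$ ranges over a compact subset of $\mathcal O$, and limits are uniform in $P$ and $z$. Positive constants $c,C$ may change from line to line. They depend only on $d$, $L$, and a fixed level $\beta\in(0,1)$. We use the Mecke equation, the Poincaré inequality, and the derivative formula for Poisson processes (Last and Penrose, 2018, Theorems 4.1, 18.7, and 19.1).

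**Lemma 3.1.** *Let $\omega$ be a sample of size $m$ from $P$, or a Poisson process with intensity $mP$. There is $y_0>0$, not depending on $m$, $P$, or $z$, such that*

$$\Pr\big(T_z(\omega)-g(z)>y\big)\le2^d\exp(-cmy^{D/2}),\qquad0<y\le y_0.$$

**Proof:** Split the set $\{(z',u)\mid\|z'-z\|\le(y/L)^{1/2},\ 0\le u-g(z')\le y/2\}$ according to the orthant containing $z'-z$. Each of the $2^d$ pieces has probability at least $cy^{D/2}$, and lies at most $y$ above the tangent plane at $z$. If every piece contains a point of $\omega$, a convex combination of these points lies over $z$, at height at most $g(z)+y$. ∎

Thus DEA attains the rate $r_n$ on every model, and $Q_m(\beta)\le C$ for large $m$.

Given $z$ and $m$, put $h_m=m^{-1/D}$ and rescale $(z',u)$ to

$$\xi=\frac{z'-z}{h_m},\qquad v=\frac{u-g(z)-\nabla g(z)'(z'-z)}{r_m}.$$

We keep the same names for rescaled sets. The measure $mP$ now has density $f$. Both $K$ and $\mathcal C$ lie in $\{v\ge0\}$. On any fixed ball, for large $m$, the frontier is a convex function $\gamma$ with $0\le\gamma(\xi)\le L\|\xi\|^2/2$. Write

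$$T(\omega)=\frac{T_z(\omega)-g(z)}{r_m},\qquad f_0=f(z,g(z)).$$

For fixed $R\ge2$, define the window

$$W=\{(\xi,v)\mid\|\xi\|\le R,\ 0\le v-\gamma(\xi)\le R\}.$$

**Lemma 3.2.** *Let $m$ be large, and let $A$ be a Poisson process on $W$ whose intensity $\mu$ has density between $1/L$ and $L$.*

*(a) $\Pr(T(A)=\infty)\le2^d\exp(-cR^{d+1})$.*

*(b) Almost surely on $\{T(A)<\infty\}$, there is a unique affine function $\ell$ with $\ell(0)=T(A)$ and $H(A)\subset\{v\ge\ell(\xi)\}$. Let $S=\{(\xi,v)\in K\mid v<\ell(\xi)\}$. A point $a\in K$ satisfies $T(A\cup a)<T(A)$ if and only if $a\in S$. Moreover,*

$$E\big[\mu(S\cap W);\ T(A)<\infty\big]\le d+1.\tag{3.1}$$

*(c) Let $0<t_0\le1$. Outside an event of probability at most*

$$\delta_R(t_0)=CR^{-1}t_0^{-(d+1)/2}+2^d\exp(-cR^{d+1}),$$

*every finite $\omega\subset K$ with $\omega\cap W=A$ satisfies $\mathbf 1\{T(\omega)\le t\}=\mathbf 1\{T(A)\le t\}$ for all $t\ge t_0$.*

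**Proof:** (a) One point over each orthant makes $T(A)$ finite.

(b) A face of $H(A)$ of dimension less than $d$ projects into a proper affine subspace of $\mathbb R^d$, spanned by projected points of $A$ and generators of $\mathcal C$. Since the points have a density, almost surely no such subspace contains $0$. Hence $(0,T(A))$ is in the relative interior of a facet. This facet is not vertical, and it determines $\ell$.

Combining a point of $S$, with small weight, with a suitable point of the facet lowers $T$. A point on or above $\ell$ does not lower $T$, because $\{v\ge\ell(\xi)\}$ is invariant under addition of $\mathcal C$. By Carathéodory's theorem, $(0,T(A))$ can be represented using at most $d+1$ points of $A$. The Mecke equation therefore gives

$$E\int\mathbf 1\{T(A\cup a)<T(A)\}\,\mu(da)=E\,\#\{a\in A\mid T(A)<T(A\setminus a)\}\le d+1.$$

This is a Poisson form of the sampling lemma for linear programs (Gärtner and Welzl, 2001).

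(c) Always $T(\omega)\le T(A)$, so the claim holds when $T(A)\le t_0$. If $T(A)<\infty$ and $S\subset W$, then $\omega$ has no point in $S$, and $T(\omega)=T(A)$. It remains to consider $t_0<T(A)<\infty$ with $S\not\subset W$.

The function $\varphi=\ell-\gamma$ is concave, and

$$\mu(S\cap W)\ge L^{-1}\int_{\|\xi\|\le R}\min(\varphi^+,R)\,d\xi.\tag{3.2}$$

We have $\varphi\ge t_0/2$ on the half-ball $\{\nabla\ell'\xi\ge0,\ \|\xi\|^2\le t_0/L\}$. This half-ball contains a ball $B$ of radius $(t_0/L)^{1/2}/2$. Since $S$ is convex and contains the origin, one of two cases occurs.

In the first, $\varphi(\xi_1)>R$ for some $\|\xi_1\|\le R$. Then $\varphi\ge R/2$ on $(B+\xi_1)/2$.

In the second, $\varphi(\xi_1)>0$ for some $\|\xi_1\|=R$. Then $\varphi\ge t_0/4$ on $\{(1-s)\xi+s\xi_1\mid\xi\in B,\ 0\le s\le1/2\}$, a set of volume at least $cRt_0^{(d-1)/2}$.

In either case (3.2) is at least $cRt_0^{(d+1)/2}$. Apply (3.1), Markov's inequality, and (a). ∎

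Let $G_m^R$ be the distribution function of $T(A)$ when $A$ has constant intensity $f_0$ on $W$. The part of a sample of size $m$ that falls in $W$ is within total variation distance $mP(W)^2+\int_W|f-f_0|\to0$ of this process. Hence

$$\sup_{t\ge t_0}|G_m(t)-G_m^R(t)|\le\delta_R(t_0)+o(1).\tag{3.3}$$

The next lemma shows that $G_m$ increases at a definite speed through its quantiles.

**Lemma 3.3.** *Fix $0<\Delta\le1$. Put $Q=Q_m(\beta)$, $t_+=Q+\Delta$, and $t_-=Q-\Delta/2$. For large $m$,*

$$G_m(t_+)\ge\beta+c\Delta/t_+,\qquad\text{and, if }Q>\Delta,\qquad G_m(t_-)\le\beta-c\Delta/t_-.$$

**Proof:** Let $t\ge t_0=\Delta/2$ and $1\le\lambda\le2$. Let $A_\lambda$ be Poisson with intensity $\lambda f_0$ on $W$, and put $\phi(\lambda)=\Pr(T(A_\lambda)\le t)$. Adding a point changes the indicator of this event by $0$ or $1$. The Poincaré inequality and the derivative formula thus give

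$$\phi(1-\phi)\le\lambda f_0\int_W\Pr\big(T(A_\lambda\cup a)\le t<T(A_\lambda)\big)\,da=\lambda\phi'(\lambda).$$

Integrating, $\phi(\lambda)\ge\psi_\lambda(\phi(1))$, where $\psi_\lambda(x)=\lambda x/\{1+(\lambda-1)x\}$.

Now move each point $(\xi,\gamma(\xi)+e)$ of $A_\lambda$ to $(\xi,\gamma(\xi)+\lambda e)$. The new process lies in $K$ and has intensity $f_0$ on $W$. Its value of $T$ is at most $\lambda T(A_\lambda)$, as one sees by keeping the optimal weights and using $\gamma\ge0$ and $\mathcal C\subset\{v\ge0\}$. By Lemma 3.2(c),

$$G_m^R(\lambda t)\ge\psi_\lambda(G_m^R(t))-\delta_R(t_0).$$

Both $\psi_\lambda$ and its inverse are 2-Lipschitz. Using (3.3) and letting $R\to\infty$ gives

$$G_m(\lambda t)\ge\psi_\lambda(G_m(t))-o(1),\tag{3.4}$$

uniformly in $t\ge t_0$ and $\lambda\in[1,2]$.

Each of $\psi_\lambda(\beta)-\beta$ and $\beta-\psi_\lambda^{-1}(\beta)$ is at least $\beta(1-\beta)(\lambda-1)/2$. For the first claim, apply (3.4) with $t=Q+\Delta/2$ and $\lambda t=t_+$, noting that $G_m(t)\ge\beta$. For the second, take $t=t_-$ and $\lambda t=Q-\Delta/4$, noting that $G_m(\lambda t)<\beta$. The $o(1)$ term is absorbed because $t_\pm\le C$. ∎

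## 4 The Bootstrap

### 4.1 When a consistent bootstrap exists

**Theorem 4.1.** *Let $p,q\ge1$, and let $\mathcal P$ be any model satisfying Assumptions 2.1–2.3. The following are equivalent.*

*(i) There is a bootstrap with $d_L(\widehat G_n,G_n)\to0$ uniformly.*

*(ii) For some $\beta\in(0,1)$, there are statistics $\widehat Q_n$ with $\widehat Q_n-Q_n(\beta)\to0$ uniformly.*

*(iii) There are estimators $\widetilde g_n$ with $(\widetilde g_n(z)-g(z))/r_n\to0$ uniformly.*

*The implications (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) also hold at each fixed $z$ separately. At $z=0$ they concern the efficiency score $\theta(x_0,y_0)$.*

Condition (ii) asks for only one critical value; with $\beta=1/2$, it asks for the median bias. If DEA itself converges faster than $r_n$ throughout the model, all three conditions hold trivially. The theorem has content when $r_n$ is the actual order of the DEA error.

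### 4.2 From a critical value to an estimator

Let $m$ be a fraction of $n$. The $\beta$-quantile of $\widehat g_m(z)$ is $g(z)+r_mQ_m(\beta)$. Given an estimate of the second term, we can recover $g(z)$ by estimating this quantile. To improve on DEA, we must do so with error small relative to $r_n$, although $r_m$ is much larger than $r_n$.

Ordinary subsamples inherit noise from the positions of the inefficient firms. We remove this noise by keeping only the efficient firms and redrawing the others from a uniform distribution.

Both algorithms below use an estimate of $f_0$. Put $\nu_n=1/\log n$. Let $\mathcal B_n$ be the cube with side $\nu_n$ centered at $(z,\widehat g_n(z))$. Let $\widehat f$ be the fraction of observations in $\mathcal B_n+(0,\nu_n^{1/2})$, divided by $\nu_n^{d+1}$. By Lemma 3.1, with probability tending to one, this shifted cube lies in the layer of Assumption 2.3 and within $C\nu_n^{1/2}$ of $(z,g(z))$. Empirical probabilities of cubes have maximal error $O_p(n^{-1/2})$, uniformly in $P$. Hence $\widehat f-f_0\to0$ uniformly.

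**Algorithm #1** (given an integer $k\ge2$ and a rule $\widehat Q$):

[1] Set $m=\lfloor n/(2k)\rfloor$. Draw $N$ from the Poisson distribution with mean $km$. Let $\Pi$ consist of the first $\min(N,n)$ observations, and let $V$ be its set of efficient firms.

[2] Repeat steps [2.1]–[2.3] independently $k^2$ times:

> [2.1] Retain each point of $V$ independently with probability $1/k$.
>
> [2.2] Add a Poisson process with constant intensity $m\widehat f$ on $H(V)\cap\mathcal B_n$. Call the resulting set $A^*$.
>
> [2.3] Compute the DEA value $T_z(A^*)$.

[3] Compute $\widehat Q_m$ from the first $m$ observations. Let $\widetilde g_{n,k}(z)$ be the empirical $\beta$-quantile of the values in step [2.3], minus $r_m\widehat Q_m$.

If a required quantity is infinite or undefined, the output is set to zero. Finding $V$, testing membership in $H(V)$, and computing $T_z(A^*)$ require only linear programs.

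**Theorem 4.2.** *Fix $k\ge2$ and $0<\varepsilon\le1$. Let $\mathcal A$ be any set of pairs $(P,z)$, with $P\in\mathcal P$ and $z$ in a compact subset of $\mathcal O$. If $\widehat Q_n-Q_n(\beta)\to0$ in probability, uniformly on $\mathcal A$, then*

$$\limsup_{n\to\infty}\ \sup_{\mathcal A}\ \Pr\big(|\widetilde g_{n,k}(z)-g(z)|>\varepsilon r_n\big)\le C\varepsilon^{-2}k^{-d/D},$$

*where $C$ depends only on $d$, $L$, and $\beta$.*

### 4.3 Conditioning on the efficient firms

**Lemma 4.1.** *Let $\mu$ be a finite measure with a Lebesgue density, and let $k\ge2$. Let $\Pi$ be Poisson with intensity $k\mu$, with efficient firms $V$. Form $A$ by retaining each point of $\Pi$ independently with probability $1/k$. For every increasing, measurable, $\{0,1\}$-valued function $F$ of finite sets,*

$$\operatorname{Var}\big(E[F(A)\mid V]\big)\le\frac1k\,E\,\#\{a\in A\cap V\mid F(A)=1,\ F(A\setminus a)=0\}.$$

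For DEA, the points counted are peers in the subsample's linear program that remain efficient in the full sample. When $k$ is large, few peers do so. This is the source of the gain over block averaging.

**Proof:** Given $V$, the set $\Pi\setminus V$ is Poisson with intensity $k\mu$ restricted to $H(V)$ (Last and Molchanov, 2022, Theorem 3.2). Indeed, a set $V_0$ whose points are all extreme equals $V$ exactly when $V_0\subset\Pi\subset H(V_0)$, and the assertion follows from the multivariate Mecke equation. Put $\rho=1/k$. Given $V$, the set $A$ is then a $\rho$-thinning of $V$ together with an independent Poisson process of intensity $\mu$ on $H(V)$.

For $0\le s\le1$, construct two sets $A_s,A_s'$ conditionally on $V$. Give them independent Poisson processes of intensity $\mu$ on $H(V)$. Independently for each $a\in V$, place $a$ in both sets, in the first only, in the second only, or in neither, with probabilities

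$$s\rho^2,\qquad\rho-s\rho^2,\qquad\rho-s\rho^2,\qquad1-2\rho+s\rho^2.$$

Each set has the same conditional law as $A$.

At $s=1$, the two sets are conditionally independent. At $s=0$, they are distributed as two disjoint classes in an independent coloring of the points of $\Pi$, so they are unconditionally independent. The required variance therefore equals

$$E[F(A_1)F(A_1')]-E[F(A_0)F(A_0')].$$

Write $\partial_aF(A)=F(A\cup a)-F(A\setminus a)\in\{0,1\}$. Differentiating the four probabilities gives

$$\frac{d}{ds}E[F(A_s)F(A_s')\mid V]=\rho^2\sum_{a\in V}E[\partial_aF(A_s)\,\partial_aF(A_s')\mid V]\le\rho^2\sum_{a\in V}E[\partial_aF(A)\mid V].$$

Given $V$, the variable $\partial_aF(A)$ is independent of the event $\{a\in A\}$, which has probability $\rho$. The last expression thus equals $\rho\sum_{a\in V}E[\mathbf 1\{a\in A\}\partial_aF(A)\mid V]$. Integrate over $s$ and take expectations. ∎

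### 4.4 Proof of Theorem 4.2

Since $\Pr(N>n)\to0$, we may take $\Pi$ to be Poisson with intensity $k\mu$, where $\mu=mP$. Work in the coordinates rescaled for $m$. Fix $0<\Delta\le1$, and let $\Delta/2\le t\le Q_m(\beta)+1$. Take $R$ larger than a constant bound for $Q_m(\beta)+1$. With $A$ as in Lemma 4.1, put

$$A_W=A\cap W,\qquad Y=\Pr(T(A_W)\le t\mid V).$$

We first bound the variance of $Y$. A point $a\in\Pi$ is efficient exactly when $a\notin H(\Pi\setminus a)$. Also, $\Pi\setminus A$ is Poisson with intensity $(k-1)\mu$, independent of $A$. Lemma 4.1 and the Mecke equation give

$$\operatorname{Var}Y\le\frac1k\,E\int_W\mathbf 1\{T(A_W\cup a)\le t<T(A_W)\}\,\Pr\big(a\notin H(\Pi\setminus A)\big)\,\mu(da).\tag{4.1}$$

For $a=(\xi,\gamma(\xi)+e)\in W$, apply Lemma 3.1 at the point $z+h_m\xi$. For large $m$, it bounds the probability in (4.1) by $2^d\exp(-cke^{D/2})$. The integral of this bound over $e>0$ is at most $Ck^{-2/D}$.

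Suppose $t<T(A_W)<\infty$, and take $\ell$ and $S$ from Lemma 3.2(b). The integrand in (4.1) vanishes unless $\xi$ belongs to

$$S_0=\{\|\xi\|\le R\mid\ell(\xi)>\gamma(\xi)\}.$$

By concavity, $\ell-\gamma\ge t/2$ on $S_0/2$. Thus (3.2) gives $\operatorname{vol}(S_0)\le C\mu(S\cap W)/t$. If instead $T(A_W)=\infty$, we integrate over all $\|\xi\|\le R$. By (3.1) and Lemma 3.2(a),

$$\operatorname{Var}Y\le Ck^{-1-2/D}\big\{t^{-1}+R^de^{-cR^{d+1}}\big\}\le Ck^{-1-2/D}/t.\tag{4.2}$$

The constant does not depend on $R$.

Next we compare $Y$ with the output of the algorithm. Let $A^\circ$ use the same retained efficient firms as $A^*$, together with a Poisson process of intensity $\mu$ on $H(V)$. Then $(V,A^\circ)$ has the law of $(V,A)$. With probability tending to one, $W\subset\mathcal B_n$, and $\int_W|f-\widehat f|\to0$ in probability. We can therefore couple the two sets so that $A^*\cap W=A^\circ\cap W$ with probability tending to one.

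Let $Y^*=\Pr(T(A^*)\le t\mid\mathcal X_n,N)$. Since $A^*\subset K$, Lemma 3.2(c) and (3.3) yield

$$E|Y^*-Y|+|EY-G_m(t)|\le2\delta_R(\Delta/2)+o(1).$$

Let $\widehat Y(t)$ be the empirical distribution function of the $k^2$ values $T(A^*)$. Its conditional mean is $Y^*$, and its conditional variance is at most $k^{-2}\le k^{-1-2/D}$. All these probabilities lie in $[0,1]$. Taking $R$ large and then $n$ large, we obtain from (4.2)

$$E\big(\widehat Y(t)-G_m(t)\big)^2\le Ck^{-1-2/D}/t.\tag{4.3}$$

Let $Q^*\ge0$ be the $\beta$-quantile of $\widehat Y$, and use the notation of Lemma 3.3. The event $Q^*>Q+\Delta$ implies $\widehat Y(t_+)<\beta$. The event $Q^*<Q-\Delta$ implies $Q>\Delta$ and $\widehat Y(t_-)\ge\beta$. By Lemma 3.3, (4.3), and Chebyshev's inequality, each event has probability at most

$$\frac{Ck^{-1-2/D}/t_\pm}{(c\Delta/t_\pm)^2}\le Ck^{-1-2/D}\Delta^{-2}.$$

Finally,

$$\widetilde g_{n,k}(z)-g(z)=r_m\big\{(Q^*-Q)-(\widehat Q_m-Q)\big\},$$

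and $r_m\le(3k)^{2/D}r_n$ for large $n$. Take $\Delta=\varepsilon(3k)^{-2/D}/2$. By hypothesis $\Pr(|\widehat Q_m-Q|>\Delta)\to0$. The remaining probability is at most $C\varepsilon^{-2}k^{-1+2/D}=C\varepsilon^{-2}k^{-d/D}$. ∎

### 4.5 From an estimator to a bootstrap

For the converse, we draw uniformly just above the improved frontier estimate. The use of uniform draws near the frontier follows Kneip et al. (2009).

**Algorithm #2** (given $R$ and an estimator $\widetilde g_n$):

[1] Draw a Poisson process $\{(\xi_j,e_j)\}$ with intensity $\widehat f$ on $\{\|\xi\|\le R\}\times[0,R]$.

[2] Set $Z_j^*=z+h_n\xi_j$ and $U_j^*=\widetilde g_n(Z_j^*)+r_ne_j$.

[3] Let $\widehat G_n$ be the conditional distribution function of $\big[T_z(\{(Z_j^*,U_j^*)\})-\widetilde g_n(z)\big]/r_n$.

**Proof of Theorem 4.1:** Assume (i). Fix $\beta$ and $\Delta$, and put $Q=Q_n(\beta)$. By Lemma 3.3, $G_n(t_+)$ exceeds $\beta$ by a fixed positive amount. If $Q>\Delta$, then $G_n(t_-)$ falls below $\beta$ by a fixed positive amount. If $Q\le\Delta$, we use instead that $G_n$ vanishes on $(-\infty,0)$. In either case, a sufficiently small Lévy distance forces the $\beta$-quantile of $\widehat G_n$ to lie within $2\Delta$ of $Q$. This proves (ii), for every $\beta$.

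Assume (ii). Let compact balls $\mathcal O_j$ increase to $\mathcal O$. By Theorem 4.2 there are $k_j$ and $n_1<n_2<\cdots$ such that, for $n\ge n_j$,

$$\sup_{P\in\mathcal P}\ \sup_{z\in\mathcal O_j}\ \Pr\big(|\widetilde g_{n,k_j}(z)-g(z)|>r_n/j\big)\le1/j.$$

Using $k=k_j$ for $n_j\le n<n_{j+1}$ proves (iii). Both arguments so far apply equally at a single $z$.

Assume (iii), and fix $R$ in Algorithm #2. With probability tending to one, the process in step [1] can be coupled to equal a process of intensity $f_0$ that is independent of the data. For the latter process, replacing $\widetilde g_n$ by $g$ gives the quantity in step [3] the distribution function $G_n^R$.

The expected number of points with $|\widetilde g_n(Z_j^*)-g(Z_j^*)|>\varepsilon r_n$ tends to zero, by (iii) and Fubini's theorem. Moving every point vertically by at most $\varepsilon r_n$ changes $T_z$ by at most $\varepsilon r_n$. Since also $\widetilde g_n(z)-g(z)=o_p(r_n)$, we get $d_L(\widehat G_n,G_n^R)\to0$ uniformly. By (3.3),

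$$d_L(G_n^R,G_n)\le t_0+\delta_R(t_0)+o(1).$$

The right side can be made arbitrarily small by choosing $t_0$ and then $R$. Letting $R$ increase sufficiently slowly with $n$, as in the preceding diagonal argument, proves (i). ∎

## 5 What Smoothing Parameters Can Achieve

In Sections 5.1 and 5.2 we take $z=0$. A bootstrap with quantiles $\widehat Q_n(\cdot)$ gives the equal-tailed interval

$$I_n=\big[\widehat g_n(0)-r_n\widehat Q_n(1-\alpha/2),\ \ \widehat g_n(0)-r_n\widehat Q_n(\alpha/2)\big].$$

Dividing by $\|x_0\|$ gives an interval for $\theta(x_0,y_0)$. The ratio form used by Kneip et al. (2009) agrees with it to first order.

Call a DGP *curved* if it satisfies Assumptions 2.1–2.3 for some constants, and $g$ is twice continuously differentiable on $\mathcal O$ with nonsingular Hessian at $0$. For a curved DGP, subtract the tangent plane from $u$, and then apply linear changes of $z$ and of $u$ so that $\nabla^2g(0)=I$ and $f_0=1$. In these *standard coordinates*, the assumptions hold with $L=2$ on a small ball and a thin layer, and $\gamma(\xi)\ge\|\xi\|^2/4$ on that ball.

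The event $T(\mathcal X_n)\le t$ requires an observation in $K\cap\{v\le t\}$. By convexity, for large $n$ this set lies in $\{\|\xi\|\le2\sqrt t,\ 0\le v\le t\}$. Consequently, in standard coordinates,

$$\limsup_{n\to\infty}G_n(t)\le Ct^{D/2},\tag{5.1}$$

where $C$ depends only on $d$.

### 5.1 Length

**Theorem 5.1.** *Let $\alpha,\varepsilon\in(0,1)$. There is an integer $k$, depending only on $p+q$, $\alpha$, and $\varepsilon$, with the following property. Given any bootstrap, apply Algorithm #1 with its median as $\widehat Q$. Let $J_n$ be the interval centered at $\widetilde g_{n,k}(0)$ whose length is $\varepsilon$ times that of $I_n$. Then*

$$\liminf_{n\to\infty}\Pr(g(0)\in J_n)\ge1-\alpha$$

*at every curved DGP at which the bootstrap is consistent and $G_n$ converges to a continuous distribution function.*

For curved DGPs satisfying their assumptions, Kneip et al. (2008) prove the convergence of $G_n$, and Kneip et al. (2009, Theorem 4.1) prove consistency of their bootstrap for suitable sequences of smoothing parameters. Theorem 5.1 applies to every such sequence.

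**Proof:** Use standard coordinates. The proof of Theorem 4.2 remains valid in them, because it uses $\widehat f$ and $\mathcal B_n$ only through $\widehat f/f_0\to1$ and $\Pr(W\subset\mathcal B_n)\to1$. Its constant now depends only on $d$. It therefore suffices to bound the length of $I_n$ below by $r_n(l_0-o_p(1))$, with $l_0>0$ depending only on $d$ and $\alpha$.

Let $G$ be the limit of $G_n$, and put $n'=\lfloor\lambda n\rfloor$ for $\lambda>1$. A finite DEA estimate from $n'$ observations can be represented by at most $d+1$ of them. By exchangeability,

$$\Pr\big(\widehat g_{n'}(0)\ne\widehat g_n(0)\big)\le(d+1)(1-n/n').$$

Passing to the limit gives $G(\lambda^{2/D}t)-G(t)\le(d+1)(1-1/\lambda)$.

Choose $\lambda$ to make the right side equal $(1-\alpha)/2$, and choose $t$ with $G(t)=\alpha/2+(1-\alpha)/4$. Then $G(\lambda^{2/D}t)<1-\alpha/2$. For large $n$, it follows that

$$Q_n(1-\alpha/2)-Q_n(\alpha/2)\ge(\lambda^{2/D}-1)t.$$

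By (5.1), $t$ is bounded below in terms of $d$ and $\alpha$. The bootstrap quantiles are consistent, by the first part of the proof of Theorem 4.1. This gives $l_0$, which we may take to be at most $1$. Now apply Theorem 4.2 with $\varepsilon l_0/4$ in place of $\varepsilon$, and take $k$ large. ∎

### 5.2 Coverage

The next result uses a local perturbation of the kind employed, for other problems, by Leeb and Pötscher (2006) and Andrews and Guggenberger (2010).

**Theorem 5.2.** *Let $P_0$ be a curved DGP with constants $\mathcal O,L,\eta,w$. Let $\mathcal P$ consist of all curved DGPs with constants $\mathcal O,4L,\eta/2,2w$.*

*(a) Conditions (i)–(iii) of Theorem 4.1 fail on $\mathcal P$, even at the single point $z=0$.*

*(b) If a bootstrap is consistent at $P_0$, then for every $\alpha\in(0,1)$,*

$$\lim_{n\to\infty}\ \inf_{P\in\mathcal P}\ \Pr(g(0)\in I_n)=0.$$

Thus any rule for selecting smoothing parameters, including an iterated bootstrap, either loses consistency at $P_0$ or has worst-case coverage tending to zero.

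**Proof:** Use the standard coordinates of $P_0$. Fix $0<\kappa<1/2$ and $M>0$. Choose a smooth function $\sigma$ on $[0,\infty)$ with

$$\sigma(s)=\kappa s\ \ (s\le M),\qquad\sigma(s)=s\ \ (s\ge3M),\qquad\sigma(s)\le s,\qquad\kappa\le\sigma'\le2.$$

One is obtained by smoothing a piecewise linear function. Put

$$b(\xi)=\int_{\|\xi\|}^\infty(s-\sigma(s))\,ds,\qquad g_n(z)=g(z)+r_nb(z/h_n).$$

The function $b$ is smooth, nonnegative, and compactly supported, with $b(0)>0$. The eigenvalues of $I+\nabla^2b(\xi)$ are among $\sigma'(\|\xi\|)$ and $\sigma(\|\xi\|)/\|\xi\|$. Hence the Hessian of $g_n$ has eigenvalues in $[\kappa-o(1),2+o(1)]$ on $\|z\|\le3Mh_n$. It equals $\kappa I+o(1)$ on $\|z\|\le Mh_n$.

Remove from $K$ the region $g(z)\le u<g_n(z)$. For large $n$, the remaining set is closed and convex. It differs from $K$ by a bounded set, so it has the same recession cone and is freely disposable. Let $P_n$ be $P_0$ conditioned on this set. The Hessian bounds show that $P_n\in\mathcal P$ for large $n$.

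The removed region has $P_0$-probability $O(1/n)$. The likelihood ratio of $P_n^n$ to $P_0^n$ is therefore bounded. Any event whose probability tends to zero under $P_0^n$ also has probability tending to zero under $P_n^n$.

(a) An estimator equal to $g(0)+o_p(r_n)$ under $P_0$ has the same property under $P_n$, where the true value is $g(0)+b(0)r_n$. So (iii) fails at $z=0$, and with it (i) and (ii).

(b) By (5.1) and consistency, there is $t>0$, not depending on $\kappa$ or $M$, such that $\widehat Q_n(\alpha/2)>t$ with probability tending to one under $P_0$. The same holds under $P_n$. Apart from an event of vanishing probability, coverage under $P_n$ then requires $\widehat g_n(0)-g_n(0)>tr_n$.

Take $M>(t/(2\kappa))^{1/2}$. The proof of Lemma 3.1, with local Lipschitz constant $2\kappa$, bounds the probability of this event by

$$2^d\exp\{-ct(t/\kappa)^{d/2}\}.$$

This is arbitrarily small when $\kappa$ is small. ∎

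### 5.3 Models in which a bootstrap exists

The other case of Theorem 4.1 also occurs. The following proof uses a local polynomial fit, in the spirit of Hall et al. (1998).

**Proposition 5.1.** *If the frontiers in a model have Hessians with a common modulus of continuity on $\mathcal O$, then conditions (i)–(iii) of Theorem 4.1 hold.*

**Proof:** Choose small balls $B_1,\ldots,B_J$ inside the unit ball such that $|\pi(0)|\le C\max_j|\pi(\xi_j)|$ for every quadratic polynomial $\pi$ and every choice of $\xi_j\in B_j$. Small balls around the nodes of a quadratic interpolation scheme will do.

Fix $\varepsilon$ and $M$. Call a quadratic $\pi$ *admissible* if two conditions hold. First, $U_i\ge\pi(Z_i)-\varepsilon r_n$ whenever $\|Z_i-z\|\le Mh_n$. Second, each ball $z+Mh_nB_j$ contains some $Z_i$ with $U_i\le\pi(Z_i)+2\varepsilon r_n$.

For large $n$, the Taylor polynomial $\pi_0$ of $g$ at $z$ is within $\varepsilon r_n$ of $g$ on $\|z'-z\|\le Mh_n$. It is therefore admissible with probability at least $1-J\exp(-c\varepsilon M^d)$. If $\pi$ is also admissible, each ball contains a point where $\pi-\pi_0\le3\varepsilon r_n$ and a point where $\pi-\pi_0\ge-3\varepsilon r_n$. By continuity it contains a point where $|\pi-\pi_0|\le3\varepsilon r_n$. Hence $|\pi(z)-g(z)|\le C\varepsilon r_n$.

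Estimate $g(z)$ by the infimum of $\pi(z)$ over admissible $\pi$, or by zero if this is not finite. Letting $\varepsilon\to0$ and $M\to\infty$ sufficiently slowly, with $\varepsilon M^d\to\infty$, gives (iii). ∎

## 6 Summary and Conclusions

Under Assumptions 2.1–2.3, estimating the distribution of the DEA error along the frontier is possible in exactly the models where the DEA rate can be improved. Algorithms #1 and #2 pass from each task to the other. If a researcher assumes too little to improve on that rate, no bootstrap is uniformly consistent. If the assumptions suffice for a uniformly consistent bootstrap, they also yield intervals of length $o(r_n)$ with coverage tending uniformly to one.

The results are asymptotic. We report no simulations, and the sample sizes at which Algorithm #1 becomes useful may be large. The improvement in Theorem 5.1 is pointwise, as are the consistency theorems with which it is compared. We have treated only variable returns to scale. Nothing here rules out valid intervals that do not estimate the error distribution consistently, such as conservative or self-normalized ones. For models in which the DEA rate is optimal, Theorem 4.1 shows that uniformly valid inference cannot be obtained by estimating that distribution consistently, and must be justified in some other way.
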